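# THE LEVELS AT WHICH CVaR MASTER FUNDS CAN BE PRESCRIBED

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each level $\alpha$ of conditional value-at-risk gives a deviation measure and a master fund. We determine the compact sets $A\subset(0,1)$ on which $k$ holdings of a unique master fund can be made an arbitrary continuous function of $\alpha$, by choosing the distribution of $n$ bounded returns with given means. When all $n-1$ independent holdings are prescribed, these are the nowhere dense sets, or the null sets if a density is required. Leaving one holding unprescribed changes both answers: every $A$ qualifies, and with a density exactly the nowhere dense sets do. For densities that are bounded ($s=0$) or Hölder of order $s$, the criterion is that $A$ be null and that its gaps $I$ satisfy $\sum|I|^{1/(k+1+s)}<\infty$. We also show that a density makes the master fund almost everywhere differentiable in $\alpha$ when there are two risky instruments. With three, differentiability can fail on a set of measure arbitrarily close to 1.

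**Keywords:** *deviation measures, master funds, CAPM-like relations, risk identifiers, conditional value-at-risk, quantile regression, interpolation sets.*

## 1 Introduction

An investor who measures uncertainty by conditional value-at-risk (CVaR) must choose a level $\alpha$, and the optimal portfolio depends on that choice. Rockafellar, Uryasev and Zabarankin developed master funds for general deviation measures in [12]. In [13] they characterized them through risk identifiers and CAPM-like relations, without assuming that returns have a density. They also asked what standing the resulting family of funds should have, taken singly or together.

Their conditions treat one deviation measure at a time. Can they be supplemented by conditions that tie together the funds of different measures in the same market? We study this for the CVaR family by finding the compact sets of levels on which nothing beyond continuity can be said.

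For bounded returns, Theorem 6 identifies these sets exactly, for general distributions, for distributions with a density, and for each order of Hölder smoothness of the density. The least expected case is that of a possibly unbounded density. With two risky instruments, the fund is then differentiable at almost every level. With three, one holding can follow any continuous function on any compact nowhere dense set, even one of measure close to 1. The construction uses sets of scenarios of small probability that enter and leave the loss tail many times as $\alpha$ increases.

The closest earlier work concerns quantile regression [10], to which CVaR optimization is equivalent [3]. Under continuity and nonsingularity assumptions on the density, regularity in $\alpha$ follows from the implicit function theorem; see Angrist, Chernozhukov and Fernández-Val [1]. Monotonicity of the fitted quantile at the mean regressor goes back to Bassett and Koenker [2], and Proposition 3 is a quantitative form of it. Carlier, Chernozhukov and Galichon [5] represent distributions whose fitted quantiles do not cross by means of a uniform variable of which the regressors are mean independent. Our first two constructions use the same idea of nested tails. The third does not.

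Inverse problems for a single optimal portfolio are treated in [8, 9]. Our question is closer in spirit to the Sonnenschein–Mantel–Debreu theorem [6]. Gap sums like ours also describe the critical values of smooth functions [4]. To our knowledge, neither the classification nor the difference between two and three instruments has been published.

Section 2 gives the constructions and Section 3 the obstructions. They are combined in Section 4, and Section 5 gives examples. We begin with notation.

Fix $n\ge2$, a risk-free rate $r_0$, and numbers $e_1,\dots,e_n$ with $e_n\ne0$. A *market* is a bounded random vector $r=(r_1,\dots,r_n)$ with $Er_i-r_0=e_i$, such that $x\cdot r$ is nonconstant for every $x\neq0$. For $\alpha\in(0,1)$ let $\mathcal D_\alpha(X)=\mathrm{CVaR}_\alpha(X-EX)$, and consider

$$(\mathcal P_\alpha)\qquad\text{minimize }\mathcal D_\alpha(x\cdot r)\text{ subject to }e\cdot x=1 .$$

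We call its solutions the *master funds at level* $\alpha$. Up to positive factors, they are the master funds of positive, negative or threshold type of [13]. The constraint determines $x_n$ from the holdings $b=(x_1,\dots,x_{n-1})$.

Throughout, $A$ is a nonempty compact subset of $(0,1)$, and $|A|$ is its Lebesgue measure. Its *gaps* are the components of $[0,1]\setminus A$. We write $\|\varphi\|$ for the supremum norm. A density is of class $\mathcal C^0$ if it is bounded. For $s>0$ it is of class $\mathcal C^s$ if its derivatives of order $j=\lceil s\rceil-1$ exist on the whole space and are Hölder with exponent $s-j$.

**Definition 1** (free sets of levels). *Let $1\le k\le n-1$. The set $A$ is $k$-free for a class of markets if, for every continuous $\varphi:A\to\mathbb R^k$, some market in the class has at each $\alpha\in A$ a unique master fund, and this fund satisfies $(x_1,\dots,x_k)=\varphi(\alpha)$.*

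Continuity is the natural requirement, since unique minimizers of these convex problems vary continuously with $\alpha$.

It is convenient to put

$$Y=(r_n-Er_n)/e_n,\qquad Z_i=e_iY-(r_i-Er_i)\quad(i<n).$$

Then $x\cdot(r-Er)=Y-b\cdot Z$ whenever $e\cdot x=1$. Adding a constant to $Y$ does not affect deviations. We may therefore specify a market by any bounded pair $(Y,Z)$ with $EZ=0$ that is not concentrated on a hyperplane. For $p=(c,b)$ define

$$\rho_p=c+b\cdot Z-Y,\qquad G_\alpha(p)=E[(\rho_p)_+]-\alpha c .$$

The minimization formula for CVaR [11] gives

$$\alpha\mathcal D_\alpha(Y-b\cdot Z)=\alpha EY+\min_cG_\alpha(c,b).$$

Thus master funds are the $b$-components of the minimizers of $G_\alpha$. This function is coercive, since it equals $E[(1-\alpha)(\rho_p)_++\alpha(\rho_p)_-]-\alpha EY$.

A random variable $q$ with $0\le q\le1$ is *balanced at* $\alpha$ if $Eq=\alpha$ and $E[Zq]=0$. It *fits* $p$ if, almost surely, $q=1$ where $\rho_p>0$ and $q=0$ where $\rho_p<0$.

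**Proposition 1** (optimality and uniqueness).

(a) *For each $\alpha$, some balanced $q$ fits some point. For any such $q$, the minimizers of $G_\alpha$ are exactly the points it fits.*

(b) *A minimizer $(c,b)$ is unique if the hyperplane $y=c+b\cdot z$ meets an open set contained in the support of $(Y,Z)$.*

**Proof.** By [13, Theorems 1 and 4, Example 4], $(\mathcal P_\alpha)$ has a solution $x$, and $X=x\cdot r$ has a risk identifier $Q$ with $E[(Er_i-r_i)Q]=\lambda e_i$ for some $\lambda$ and all $i$. Here $EQ=1$ and $0\le Q\le1/\alpha$, with $Q=1/\alpha$ where $X<-\mathrm{VaR}_\alpha(X)$ and $Q=0$ where $X>-\mathrm{VaR}_\alpha(X)$. Hence $q=\alpha Q$ is balanced and fits a point. The rest of (a) follows from the identity

$$G_\alpha(p)=E[(\rho_p)_+-q\rho_p]-E[qY],\tag{1.1}$$

valid for every balanced $q$. Its first term is nonnegative and vanishes exactly when $q$ fits $p$.

For (b), let $p=(c,b)$ and $p'\ne p$. The open set contains a point where $\rho_p=0\ne\rho_{p'}$. So $\rho_p\rho_{p'}<0$ with positive probability, and no $q$ fits both points. □

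**Proposition 2** (adding instruments). *Append to $Z$ an independent, bounded, centered vector $Z'$ having a density. If $(c,b)$ was the unique minimizer of $G_\alpha$, then $(c,b,0)$ is the unique minimizer in the enlarged market.*

**Proof.** The new objective at $(c',b',b'')$ is $E\,G_\alpha(c'+b''\cdot Z',b')$. This is at least $G_\alpha(c,b)$, with equality exactly when $(c'+b''\cdot Z',b')=(c,b)$ almost surely. □

## 2 Markets With Prescribed Master Funds

The first construction assigns a set of scenarios to each gap of $A$.

**Theorem 1** (prescribing every holding). *Let $A$ be nowhere dense and $\varphi:A\to\mathbb R^{n-1}$ continuous. There is a market with $P(Z=0)=|A|$ in which, for each $\alpha\in A$, the function $G_\alpha$ has a unique minimizer, with $b=\varphi(\alpha)$.*

*If $|A|=0$, the market has a density. If also $\sum_I|I|^{1/(n+s)}<\infty$, the sum being over the gaps, the density can be taken in $\mathcal C^s$. If this holds for every $s$, it can be taken infinitely differentiable.*

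**Proof.** Fix summable numbers $g^0_I\in(0,1]$, one for each gap. For $g\in\ell^1$ with $g\ge g^0$, put

$$c(\alpha)=\sum_{I<\alpha}g_I\qquad(\alpha\in A).$$

This function is continuous and strictly increasing. Its range is null, since it misses the disjoint intervals $J_I=(\sum_{I'<I}g_{I'},\sum_{I'\le I}g_{I'})$, whose lengths add up to $\|g\|_1$.

Let $O_I$ be the set of $(y,z)$ such that $|z|<1$, $|y|<\|g\|_1+\|\varphi\|+1$, and for $t\in A$,

$$c(t)+\varphi(t)\cdot z<y\ \text{ if }t<I,\qquad c(t)+\varphi(t)\cdot z>y\ \text{ if }t>I .$$

These sets are open and disjoint. The set $O_I$ contains the open ball of radius $R_I=g_I^0/(2+2\|\varphi\|)$ about $(y_I,0)$, where $y_I$ is the midpoint of $J_I$.

*Step 1: choice of $g$.* For $\eta>0$, consider the following property of $g$:

$$\begin{gathered}\text{whenever }\alpha\in A\text{ and }|b-\varphi(\alpha)|=\eta,\text{ there are }I<\alpha\\ \text{and }(y,z)\in O_I\text{ with }c(\alpha)+b\cdot z<y.\end{gathered}\tag{2.1}$$

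The inequalities are strict and the pairs $(\alpha,b)$ form a compact set, so the set of $g$ satisfying (2.1) is open. We show that it is dense.

Given $g$ and $\delta\in(0,1)$, extend $\varphi\circ c^{-1}$ to a uniformly continuous function on $\mathbb R$. For small enough $\ell<\eta/3$,

$$|\varphi(t)-\varphi(t')|\le\frac{\delta\eta}{10}\Big(1+\frac{|c(t)-c(t')|}{\ell}\Big)\qquad(t,t'\in A).\tag{2.2}$$

A grid of mesh $\ell$ avoiding $c(A)$ divides $A$ into at most $\|g\|_1/\ell+2$ clusters. Add $\delta\ell$ to the weight of the gap just before each cluster. This changes $g$ by at most $\delta(\|g\|_1+2\ell)$. Write $\tilde c$ and $\tilde O_I$ for the resulting objects.

Given $(\alpha,b)$, let $t$ be the first point of the cluster of $\alpha$, and let $I$ be the gap just before $t$. Take $z$ of length $3\ell/\eta$ in the direction of $\varphi(\alpha)-b$, and put $y=\tilde c(t)+\varphi(t)\cdot z-\delta\ell/2$. By (2.2),

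$$|z\cdot(\varphi(t')-\varphi(t))|<\delta\ell/2+|c(t')-c(t)|\qquad(t'\in A),$$

so $(y,z)\in\tilde O_I$. Also $|\varphi(\alpha)-\varphi(t)|\le\eta/5$, whence

$$\tilde c(\alpha)+b\cdot z-y\le\tfrac32\ell-\tfrac45\cdot3\ell<0 .$$

This proves density. By Baire's theorem, we can fix a $g$ satisfying (2.1) for all $\eta=1,\frac12,\frac13,\dots$

*Step 2: the distribution.* Enumerate the gaps. For the $i$-th gap $I$, choose a smooth $v_I\ge0$ that is positive exactly on $O_I$, scaled so that

$$\|v_I\|_{C^i}\le2^{-i},\qquad \int v_I<\frac{|I|}2,\qquad \Big|\int z\,v_I\Big|<\frac{|I|R_I}4 .$$

Let $\chi$ be a smooth radial probability density supported in the ball of radius $1/2$. Put

$$f_I=v_I+\Big(|I|-\int v_I\Big)R_I^{-n}\,\chi\Big(\frac{\,\cdot-(y_I,z_I)}{R_I}\Big),$$

where $z_I$ is chosen to make $\int zf_I=0$. Then $|z_I|<R_I/2$, so $f_I$ is positive exactly on $O_I$. Its mass is $|I|$.

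Let the law of $(Y,Z)$ be $\sum_If_I$ plus the image of Lebesgue measure on $A$ under $t\mapsto(c(t),0)$. For $\alpha\in A$ and $p=(c(\alpha),\varphi(\alpha))$, the indicator $q$ of $\{\rho_p>0\}$ satisfies

$$Eq=\sum_{I<\alpha}|I|+|A\cap[0,\alpha)|=\alpha,\qquad E[Zq]=0 .$$

So $p$ minimizes $G_\alpha$.

Any minimizer $(c',b')$ satisfies $c'+b'\cdot z\ge y$ on $O_I$ for $I<\alpha$, and the reverse inequality for $I>\alpha$. Taking $z=0$ and $y\in J_I$ gives $c'=c(\alpha)$. Property (2.1) and convexity of the set of minimizers then give $b'=\varphi(\alpha)$.

*Step 3: smoothness.* If $|A|=0$, the law has density $\sum f_I$, and the part $\sum v_I$ is smooth. Under the gap condition, take $g_I^0=|I|^{1/(n+s)}$. The remaining terms have disjoint supports, and their derivatives of order $j$ are $O(R_I^{s-j})$. Their sum is therefore in $\mathcal C^s$.

If the condition holds for every $s$, enumerate the gaps by decreasing length and give the $i$-th the weight $g^0_I=i^{-2}$. The lengths decay faster than every power of $i$, so the series converges with all its derivatives. □

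We now allow one spare holding. With $n=k+2$, write points as $p=(c,b,u)\in\mathbb R\times\mathbb R^k\times\mathbb R$ and scenarios as $(Y,Z,W)$, so that

$$\rho_p=c+b\cdot Z+uW-Y .$$

**Theorem 2** (one spare holding). *Let $n=k+2$, let $A$ be arbitrary, and let $\varphi:A\to\mathbb R^k$ be continuous. There is a market in which, for each $\alpha\in A$, the function $G_\alpha$ has the unique minimizer $(\alpha,\varphi(\alpha),\alpha^2)$.*

**Proof.** Extend $\varphi$ continuously to an interval $J=[a,1-a]$, with $a>0$, that contains $A$ in its interior. Mix three distributions:

- With probability $a$, let $(Y,Z,W)=0$.
- With probability $1-2a$, let $Z=0$ and $Y=U+U^2W$, where $U$ is uniform on $J$ and $W=\pm\frac14$ has an independent fair sign.
- With probability $a$, let $(Z,W)$ be uniform on the ball of radius $1/a$. Let $Y$ exceed $\max_{t\in J}\{t+\varphi(t)\cdot Z+t^2W\}$ by an independent amount uniform on $(0,1)$.

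At the proposed point, $\rho_p$ is positive in the first part, has the sign of $\alpha-U$ in the second, and is negative in the third. The indicator of $\{\rho_p>0\}$ is therefore balanced.

Suppose it fits $(c',b',u')$. Letting $U\to\alpha$ from both sides in the second part gives $c'=\alpha$ and $u'=\alpha^2$. The third part, at $w=-1/(2\alpha)$ and small $z$, then gives

$$(b'-\varphi(\alpha))\cdot z\le\max_{t\in J}\Big\{(\varphi(t)-\varphi(\alpha))\cdot z-\frac{(t-\alpha)^2}{2\alpha}\Big\}.$$

By continuity of $\varphi$, the right side is $o(|z|)$. Hence $b'=\varphi(\alpha)$. □

Both constructions put probability at least $|A|$ on $\{Z=0\}$. To avoid this, we expand $\alpha$ in digits and use layers of scenarios. The $i$-th layer cannot detect the $i$-th digit. It can therefore be reused for every value of that digit, and needs little probability.

**Theorem 3** (one spare holding, with a density). *Let $n=k+2$, let $A$ be nowhere dense, and let $\varphi:A\to\mathbb R^k$ be continuous. There is a market with a density in which $G_\alpha$ has a unique minimizer for every $\alpha\in(0,1)$, and this minimizer has $b=\varphi(\alpha)$ when $\alpha\in A$.*

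**Proof.** *Step 1: digits.* By Baire's theorem, there is $\tau\in(0,\min A)$ with $A\cap(\tau+\mathbb Q)=\emptyset$. Put $\ell_0=1$ and $\delta_0=\min\{\tau,1-\max A\}$. For $j=1,2,\dots$, choose an integer $K_j\ge10\cdot2^j/\delta_{j-1}$, put $\ell_j=\ell_{j-1}/K_j$, and choose $\delta_j\in(0,\delta_{j-1})$ with

$$\operatorname{dist}(A,\tau+\ell_j\mathbb Z)\ge\delta_j\ell_j .$$

Each $\alpha\in A$ has a unique expansion $\alpha=\tau+\sum_{j\ge1}d_j\ell_j$ with $d_j\in\{0,\dots,K_j-1\}$. The digits are locally constant on $A$, and

$$d_{j+1}\ell_{j+1}\le(1-\delta_j)\ell_j\quad(j\ge1),\qquad\sum_{i>j}\frac1{K_i}\le\frac{\delta_j}{10}\quad(j\ge0).\tag{2.3}$$

*Step 2: tail probabilities of the layers.* For $i\ge-1$ and $j\ge1$, set

$$w_i=(-1)^i\Big(1-\frac{\delta_{i+2}}{10}\Big),\qquad a_i=(1,w_i),\qquad\sigma_{ij}=\operatorname{sign}\Big(1-\frac{w_i}{w_j}\Big).$$

Since $|w_i|$ is strictly increasing, $\sigma_{ij}\neq0$ for $j\ne i$, and $\sigma_{ij}=1$ for $j>i$. Define $\lambda_j,\lambda_j'$ by

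$$\lambda_ja_{j-1}+\lambda'_ja_{j-2}+\sum_{i>j}\frac{\sigma_{ij}}{K_i}\,a_i=(1,0).\tag{2.4}$$

Each coordinate of the sum has absolute value at most $\delta_j/10$. Solving this $2\times2$ system gives

$$|\lambda_j-\tfrac12|\le\delta_j/5,\qquad|\lambda'_j-\tfrac12|\le\delta_j/5,\qquad\text{hence}\quad\lambda_j>(1-\delta_j)\lambda'_{j+1}.\tag{2.5}$$

For $\alpha\in A$, define

$$m_i(\alpha)=\lambda_{i+1}d_{i+1}\ell_{i+1}+\lambda'_{i+2}d_{i+2}\ell_{i+2}+\frac1{K_i}\Big(2+\sum_{1\le j<i}\sigma_{ij}d_j\ell_j\Big).$$

The last term is omitted for $i=-1,0$, and the first is omitted for $i=-1$. Collecting the coefficients of $d_j\ell_j$ in an absolutely convergent sum, we obtain from (2.4)

$$v+\sum_{i\ge-1}m_i(\alpha)a_i=(\alpha,0),\qquad\text{where }v=(\tau,0)-2\sum_{i\ge1}\frac{a_i}{K_i}.\tag{2.6}$$

Group the points of $A$ into *$i$-classes* according to their digits $d_j$ with $j\le i+2$ and $j\ne i$. Order these finitely many compact classes lexicographically by the numbers $\sigma_{ij}d_j$. The function $m_i$ is constant on each class.

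It also increases strictly from any class to a later one. To see this, let $j$ be the first index at which the two classes differ.

- If $j<i$, the last term of $m_i$ increases by at least $\ell_{i-1}/K_i=\ell_i$, while the sum of the first two stays in $[0,\ell_i)$.
- If $j=i+1$, the increase is at least $\lambda_j\ell_j-\lambda'_{j+1}(1-\delta_j)\ell_j$, which is positive by (2.5).
- If $j=i+2$, the increase is at least $\lambda'_j\ell_j$.

For $i\ge1$ put $M_i=4/K_i$, so that $0<m_i<M_i$. For $i=-1,0$ put $M_i=\max_Am_i$. The first coordinate $v_0$ of $v$ is positive by (2.3), and

$$v_0+\sum_iM_i\le\tau+\tfrac15\delta_0+\big(1+\tfrac25\delta_0\big)(\max A-\tau)<1 .$$

Thus $v'=(1,0)-v-\sum_iM_ia_i$ also has a positive first coordinate. Write $v=v_0(1,\bar w)$ and $v'=v_0'(1,\bar w')$.

*Step 3: the intended minimizers.* Let $\kappa_j=\inf_{i\ne j}|1-w_i/w_j|$, which is positive. Choose $1>\varepsilon_1>\varepsilon_2>\cdots>0$ decreasing so rapidly that the numbers $\mu_j=(2+2\|\varphi\|)\varepsilon_j/\kappa_j$ satisfy

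$$3\sum_{j'>j}K_{j'}\mu_{j'}\le\varepsilon_j/j .$$

Define $p(\alpha)=(c(\alpha),\varphi(\alpha),u(\alpha))$ by

$$(c(\alpha),u(\alpha))=\sum_jd_j\mu_j\,(1,-1/w_j).$$

The function $\xi_i=c+w_iu=\sum_jd_j\mu_j(1-w_i/w_j)$ does not depend on $d_i$. Since $|1-w_i/w_j|\le3$, it varies by at most $\varepsilon_{i+2}/(i+2)$ on each $i$-class. From one class to a later one, first differing at $j$, it increases by at least

$$\kappa_j\mu_j-\varepsilon_j/j\ge(1+2\|\varphi\|)\varepsilon_{i+2}.$$

For $|z|\le\varepsilon_{i+2}$, call the convex hull of the values of $\xi_i+\varphi\cdot z$ on a class its *band*. The bands are disjoint and are ordered as the classes are. Each has length at most

$$\varepsilon_{i+2}\Big(\frac1{i+2}+\omega_i\Big),\tag{2.7}$$

where $\omega_i$ is the largest oscillation of $\varphi$ on an $i$-class. For $i\ge1$ the classes have diameter at most $\ell_{i-1}$, so $\omega_i\to0$.

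*Step 4: the distribution.* Let $B$ be an open ball about the origin of $(z,w)$-space, with radius greater than $2$, $|\bar w|$ and $|\bar w'|$. Choose $L$ with

$$L-1>\sup_{\alpha\in A,\ (z,w)\in B}|c(\alpha)+\varphi(\alpha)\cdot z+u(\alpha)w| .$$

List the $i$-classes in order as $A_1,\dots,A_N$. For $0\le\nu\le N$, let $O_{i\nu}$ consist of the points of $(-L,L)\times B$ at which $\rho_{p(\alpha)}$ is negative for all $\alpha\in A_1\cup\dots\cup A_\nu$ and positive for all other $\alpha\in A$. This set is open, and by Step 3 it contains a point $(y,0,w_i)$.

A bounded open set carries a strictly positive density with any given point of the set as barycenter. One mixes a little of the uniform distribution on the set with the uniform distribution on a suitable small ball. We may therefore place on $O_{i\nu}$ the mass

$$m_i(A_{\nu+1})-m_i(A_\nu),\qquad\text{with }m_i(A_0)=0,\quad m_i(A_{N+1})=M_i,$$

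so that its $(z,w)$-barycenter is $(0,w_i)$. For $i\ge1$ all these masses are positive, and we take the density positive throughout $O_{i\nu}$.

Add absolutely continuous masses $v_0$ on $(-L,1-L)\times B$ and $v_0'$ on $(L-1,L)\times B$, with $(z,w)$-barycenters $(0,\bar w)$ and $(0,\bar w')$. By the definition of $v'$, the sum of all these measures is a probability law with $E(Z,W)=0$. It has a density and bounded support.

For $\alpha\in A$, layer $i$ contributes mass $m_i(\alpha)$ to $\{\rho_{p(\alpha)}>0\}$, with barycenter $(0,w_i)$. By (2.6), the indicator of this event is balanced at $\alpha$. Hence $p(\alpha)$ minimizes $G_\alpha$.

*Step 5: uniqueness.* Suppose that the minimizers at some level in $(0,1)$ contain a nontrivial segment $S$. For $p=(c,b,u)\in S$, put $h_p(z,w)=c+b\cdot z+uw$. By Proposition 1(b), the graph of $h_p$ misses every $O_{i\nu}$ with $i\ge1$.

In particular, $h_p(B)$ misses $(L-1,L)$ and $(-L,1-L)$. It cannot lie in $[L,\infty)$ or $(-\infty,-L]$, since a balanced $q$ is neither identically 1 nor identically 0. So $|h_p|<L$ on $B$.

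It follows that $h_p(z,w_i)$ lies in a band whenever $p\in S$ and $|z|\le\varepsilon_{i+2}$. By connectedness, this band always belongs to the same $i$-class. For $p,p'\in S$, (2.7) now gives

$$|(c-c')+(u-u')w_i+(b-b')\cdot z|\le\varepsilon_{i+2}\Big(\frac1{i+2}+\omega_i\Big)\qquad(|z|\le\varepsilon_{i+2}).$$

Comparing $z$ with $-z$ and letting $i\to\infty$ gives $b=b'$. Taking $z=0$ and letting $i\to\infty$ through even and through odd values gives $c=c'$ and $u=u'$. This is a contradiction. □

## 3 Conditions Linking Different Levels

Fix a market. For each $\alpha$, select any minimizer $p_\alpha=(c_\alpha,b_\alpha)$ of $G_\alpha$ and a balanced $q_\alpha$ that fits it. Write $\rho_\alpha=\rho_{p_\alpha}$, and let $\Delta$ denote the increment between two levels $\alpha<\alpha'$.

**Proposition 3** (exchange identity). *One has*

$$E\big[\,|\Delta\rho|\,|\Delta q|\,\big]=\Delta c\,\Delta\alpha .\tag{3.1}$$

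*In particular, $c_\alpha$ is nondecreasing. Where $\Delta q\ne0$, both $|\rho_\alpha|$ and $|\rho_{\alpha'}|$ are at most $|\Delta\rho|$.*

**Proof.** Where $\Delta q>0$ we have $\rho_\alpha\le0\le\rho_{\alpha'}$, and where $\Delta q<0$ these inequalities are reversed. This gives the last assertion and shows that $\Delta\rho\,\Delta q\ge0$. Balance gives $E[(\Delta c+\Delta b\cdot Z)\Delta q]=\Delta c\,\Delta\alpha$. □

Call a level *steep* if it is an endpoint of arbitrarily short intervals on which $\Delta b\ne0$ and $\Delta c/|\Delta b|$ is arbitrarily small. Stepanov's theorem [7, 3.1.9] says that a function is differentiable at almost every point where its difference quotients have finite upper limit in norm. The monotone function $c_\alpha$ has a finite derivative almost everywhere. Consequently, *almost every level at which $b_\alpha$ is not differentiable is steep.*

**Theorem 4** (two instruments). *Let $n=2$, and let $b_\alpha$ be any selection of master funds.*

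(a) *The levels at which $b_\alpha$ is not differentiable form a set of measure at most $P(Z=0)$.*

(b) *If the master fund is unique throughout an open interval $J$, then $b_\alpha$ is differentiable on a subset of $J$ of positive measure.*

**Proof.** For $\delta>0$, let $\psi_\delta(z)=\min\{|z|/\delta,1\}$ and $\Phi_\delta(\alpha)=E[\psi_\delta(Z)q_\alpha]$. If $\Delta b\ne0$, put $z_0=-\Delta c/\Delta b$. Then

$$\psi_\delta(z_0)\le\frac{\Delta c}{\delta|\Delta b|},\qquad|\psi_\delta(Z)-\psi_\delta(z_0)|\le\frac{|\Delta\rho|}{\delta|\Delta b|},$$

and (3.1) yields

$$|\Delta\Phi_\delta|\le\frac{2\,\Delta c}{\delta\,|\Delta b|}\,\Delta\alpha .\tag{3.2}$$

If $\delta|\Delta b|<\Delta c$, then $0\le1-\psi_\delta(Z)\le|\Delta\rho|/\Delta c$, so (3.1) gives $|\Delta\alpha-\Delta\Phi_\delta|\le\Delta\alpha$. Combining the two estimates, whenever $\Delta c>0$ we have

$$|\Delta\Phi_\delta|\le2\Delta\alpha\ \text{ for all }\delta,\qquad\Delta q\ge0\ \text{ on }\{Z=0\}.\tag{3.3}$$

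We next choose the $q_\alpha$ so that (3.3) holds for all pairs of levels. Let $\theta(t)=\int_{-\infty}^t\min\{1,t'_+/\varepsilon\}\,dt'$, so that $t_+-\varepsilon\le\theta(t)\le t\theta'(t)$. At a minimizer $p$ of $E\theta(\rho_p)-\alpha c$, the variable $q_\alpha^\varepsilon=\theta'(\rho_p)$ is balanced, and

$$-E[q^\varepsilon_\alpha Y]\ge\min G_\alpha-\varepsilon .$$

The smoothed family satisfies (3.1), because $\theta'$ is nondecreasing. It also has $\Delta c>0$, since otherwise (3.1) would force $\Delta q^\varepsilon=0$. So it satisfies (3.3).

By weak compactness in $L^2$ and Tychonoff's theorem, these families have a cluster point $(q_\alpha)$ as $\varepsilon\to0$. It satisfies (3.3). Each $q_\alpha$ is balanced and, by (1.1), fits every minimizer of $G_\alpha$. We use this family from now on.

Each $\Phi_\delta$ is 2-Lipschitz. Let $N$ be the set where $\Phi'_{1/j}=0$ for every positive integer $j$. By (3.2), $N$ contains almost every steep level. As $j\to\infty$,

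$$\Phi_{1/j}(\alpha)\to\Phi_0(\alpha):=E[q_\alpha;\,Z\ne0].$$

The derivatives converge weak\* in $L^\infty$, so $\Phi_0'=0$ almost everywhere on $N$. The function $\alpha-\Phi_0(\alpha)=E[q_\alpha;\,Z=0]$ is nondecreasing, and therefore

$$|N|\le\int_0^1(1-\Phi_0')\,d\alpha\le P(Z=0).$$

This proves (a).

Suppose (b) fails. Then $\Phi_0$ is constant on $J$, so any two levels in $J$ satisfy

$$E\big[\,|\Delta\rho|\,|\Delta q|;\ Z\ne0\big]=\Delta c\,\Delta\Phi_0+\Delta b\,E[Z\Delta q]=0 .$$

Thus, on $\{Z\ne0\}$, every $q_t$ with $t\in J$ fits every $p_\alpha$ with $\alpha\in J$.

Given $\alpha<t<\alpha'$ in $J$, take a convex combination $p$ of $p_\alpha$ and $p_{\alpha'}$ whose first coordinate is $c_t$. Then $q_t$ fits $p$ on $\{Z\ne0\}$ by convexity, and on $\{Z=0\}$ because $\rho_p=\rho_t$ there. By uniqueness, $b_t$ lies between $b_\alpha$ and $b_{\alpha'}$. So $b$ is monotone on $J$, hence differentiable almost everywhere there, a contradiction. □

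The event $\{Z=0\}$ occurs when the realized excess returns are proportional to the expected ones. For a master fund of positive type, this says that the one-factor model [13, (5.4)] holds without error.

In higher dimensions a density still has a consequence, but a weaker one.

**Theorem 5** (any number of instruments). *If the market has a density, every selection of master funds is differentiable on a set of positive measure in every nondegenerate interval of levels.*

**Proof.** Otherwise almost every point of some nondegenerate interval $J=[\alpha,\alpha']\subset(0,1)$ is steep. Fix $K>1$. By Vitali's covering theorem, $J$ has a finite partition in which the intervals satisfying $|\Delta b|>K^3\Delta c$ cover all but length $K^{-2}$. Put $\lambda=K$ for those intervals and $\lambda=1/K$ for the others.

Let $|Z|\le R$. To a partition interval with left endpoint $t$, associate the set

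$$\{(y,z):\ |z|\le R,\ \ |c_t+b_t\cdot z-y|\le\lambda\Delta c,\ \ |\Delta c+\Delta b\cdot z|\le\lambda\Delta c\}.$$

Its width in $y$ is $2\lambda\Delta c$. When $\lambda=K$, the vector $z$ is also confined to a slab of width at most $2/K^2$. In either case the volume is at most $C\Delta c/K$, with $C$ depending only on $R$ and $n$. The union $T$ of these sets has volume at most $C(c_{\alpha'}-c_\alpha)/K$. Since there is a density, $P(T)\to0$ as $K\to\infty$.

Outside $T$, Proposition 3 shows that $\Delta q\ne0$ implies $|\Delta\rho|>\lambda\Delta c$. Hence (3.1) gives $E[|\Delta q|;T^c]\le\Delta\alpha/\lambda$, the left side being zero if $\Delta c=0$. Summing over the partition,

$$\alpha'-\alpha=E[q_{\alpha'}-q_\alpha]\le P(T)+2/K .$$

Letting $K\to\infty$ gives a contradiction. □

When the density is bounded, movement of the fund requires a definite increase in $c_\alpha$. Let $v_0=0$, and let $v_1,\dots,v_k$ now denote the standard basis of $\mathbb R^k$.

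**Proposition 4** (lower bound on the change in value-at-risk). *Let $1\le k\le n-1$, and suppose the market has a density in $\mathcal C^s$. There is $\kappa>0$ with the following property. Suppose that at levels $t_0<\dots<t_k$ the first $k$ holdings are, in some order, $0,\varepsilon_1v_1,\dots,\varepsilon_kv_k$, where $\varepsilon_l\ge\varepsilon$ and $0<\varepsilon\le1$. Then*

$$c_{t_k}-c_{t_0}\ge\kappa\,\varepsilon\,(t_k-t_0)^{1/(k+1+s)} .$$

**Proof.** Write $\gamma=c_{t_k}-c_{t_0}$, $h=t_k-t_0$ and $N=k+1$. Abbreviate the subscript $t_i$ to $i$, and put $\boldsymbol\rho=(\rho_0,\dots,\rho_k)$. By Proposition 3,

$$E\big[|\rho_i||q_k-q_0|\big]\le E\big[|\rho_k-\rho_i||q_k-q_i|\big]+E\big[|\rho_i-\rho_0||q_i-q_0|\big]\le\gamma h .$$

The measure $|q_k-q_0|\,dP$ is dominated by $P$ and has mass at least $h$. Markov's inequality for this measure gives

$$P(\|\boldsymbol\rho\|_1\le2N\gamma)\ge h/2.\tag{3.4}$$

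Let $Z'$ consist of the coordinates of $Z$ after the $k$-th, if there are any. For fixed $z'$, the map $(y,z_1,\dots,z_k)\mapsto\boldsymbol\rho$ is an affine bijection. The linear part of its inverse has norm at most $C/\varepsilon$. Here and below, $C$ depends only on the market, $k$ and $s$. In particular $\boldsymbol\rho$ has a density, so (3.4) forces $\gamma>0$. By (3.1), for $R\ge1$,

$$P(\rho_0<-R\gamma,\ \rho_k>0)\le h/R.\tag{3.5}$$

Let $F(\zeta,z')$ be the density of $(\boldsymbol\rho/\gamma,Z')$. Changing variables and applying Taylor's formula gives

$$|F(\zeta,z')-T_{z'}(\zeta)|\le C(\gamma/\varepsilon)^{N+s}|\zeta|^s,$$

where $T_{z'}$ is a polynomial of degree less than $s$, taken to be zero if $s=0$.

Fix a ball $B\subset\{\zeta_0<-1,\ \zeta_k>0\}$, and let $B'=\{\|\zeta\|_1\le2N\}$. Equivalence of norms on polynomials, followed by scaling, gives $\int_{RB'}|T_{z'}|\le C\int_{RB}|T_{z'}|$. Consequently

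$$\int_{RB'}F\,d\zeta\le C\int_{RB}F\,d\zeta+C(R\gamma/\varepsilon)^{N+s}.$$

Integrate over the bounded range of $z'$ and use (3.4) and (3.5):

$$h/2\le Ch/R+C(R\gamma/\varepsilon)^{N+s}.$$

Taking $R=\max\{1,4C\}$ completes the proof. □

## 4 Classification of the Free Sets

The constructions and obstructions match in every case.

**Theorem 6** (characterization of free sets). *Let $n\ge2$ and $1\le k\le n-1$. For each of the following classes of markets with bounded returns, a nonempty compact set $A\subset(0,1)$ is $k$-free if and only if it satisfies the condition shown. The sums run over the gaps of $A$.*

| Class of markets | $k=n-1$ | $k\le n-2$ |
|---|---|---|
| all distributions | $A$ is nowhere dense | no condition |
| with a density | $A$ is null | $A$ is nowhere dense |
| with a density in $\mathcal C^s$, $0\le s<\infty$ | $A$ is null and $\sum\lvert I\rvert^{1/(n+s)}<\infty$ | $A$ is null and $\sum\lvert I\rvert^{1/(k+1+s)}<\infty$ |

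*For infinitely differentiable densities and any such $k$, the condition is that $A$ be null and $\sum|I|^\theta<\infty$ for every $\theta>0$.*

**Proof.** *Sufficiency.* Theorem 1 gives the first column. Theorems 2 and 3 give the first two entries of the second column when $n=k+2$, and Proposition 2 extends them to larger $n$. For the remaining cases, apply Theorem 1 with $k+1$ instruments, and then Proposition 2 with a smooth density for $Z'$.

*Necessity in the first two rows.* There is a continuous function $\psi$ whose difference quotients along $A$ are unbounded at almost every point of $A$. Almost any Brownian path will do. Indeed, at a fixed nonisolated point of $A$, the absolute quotients along a fixed approaching sequence tend to infinity in probability, and Fubini's theorem then applies.

Suppose a market realizes $\varphi=(\psi,0,\dots,0)$. Every selection of its master funds is nondifferentiable almost everywhere on $A$. If the market has a density, Theorem 5 shows that $A$ contains no interval.

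If $k=n-1$, then $\psi(\alpha)$ is also the unique master fund of the two-instrument market $(Y,Z_1)$, for each $\alpha\in A$. Theorem 4(b) shows that $A$ contains no interval. If there is a density, then $P(Z_1=0)=0$, and Theorem 4(a) gives $|A|=0$.

*Necessity in the third row.* Put $\theta=1/(k+1+s)\le1/2$, and suppose the condition fails. We claim that $A$ contains a strictly monotone sequence with

$$\sum_i|t_{i+1}-t_i|^\theta=\infty .\tag{4.1}$$

If $|A|>0$, choose $t_i\in A$ with $|A\cap[0,t_i]|=|A|\,(1-1/(i+2))$. The increments are at least $|A|/((i+2)(i+3))$, which gives (4.1).

If instead the gap sum diverges, compactness gives a point and a side such that the sum over the gaps in every neighborhood on that side diverges. Choose successive finite batches of gaps approaching the point, each contributing at least 1. Their endpoints give (4.1).

Let $h_j=|t_{(j+1)k}-t_{jk}|$. Then $\sum h_j^\theta=\infty$, so there are $\varepsilon_i\downarrow0$ in $(0,1]$ with $\sum_j\varepsilon_{(j+1)k}h_j^\theta=\infty$. Define

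$$\varphi(t_i)=\varepsilon_i\,v_{\,i\bmod(k+1)},$$

give $\varphi$ the value 0 at $\lim t_i$, and extend it continuously to $A$. If a market with a $\mathcal C^s$ density realized $\varphi$, Proposition 4 would give

$$\sum_j|c_{t_{(j+1)k}}-c_{t_{jk}}|=\infty .$$

This is impossible, since $c_\alpha$ is monotone and is finite at $\min A$ and $\max A$. Applying the result for every $s$ gives necessity for infinitely differentiable densities. □

## 5 Examples of Families of Master Funds

For an arbitrary candidate portfolio, the CAPM-like relations impose $n-1$ conditions. The first example shows that adjusting the single parameter $\alpha$ can satisfy all of them.

**Example 1** (every long portfolio is a master fund). *Suppose all $e_i>0$, and let $J\subset(0,1)$ be a nonempty open interval. There is a market with an infinitely differentiable density such that every $x^*\ge0$ with $\sum x_i^*=1$ is the unique master fund of positive type at some level $\alpha\in J$. At that level, with $X^*=x^*\cdot r$,*

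$$Er_i-r_0=\frac{E[\,Er_i-r_i\mid X^*\le-\mathrm{VaR}_\alpha(X^*)\,]}{E[\,EX^*-X^*\mid X^*\le-\mathrm{VaR}_\alpha(X^*)\,]}\,(EX^*-r_0)\qquad(i=1,\dots,n).$$

**Detail.** Let $A\subset J$ be a scaled translate of $\{\sum_{j\ge1}d_j4^{-j^2}:d_j\in\{0,1\}\}$. This Cantor set is null, and its gap sum converges for every $\theta>0$. It maps continuously onto the simplex $\{x\ge0:e\cdot x=1\}$. Apply Theorem 1 to the first $n-1$ coordinates of that map, and rescale the funds to unit cost. Because the market has a density, the displayed relations are those of [13, Theorem 5(a) and (5.11)]. □

In this market, knowing that a long portfolio satisfies the CAPM-like relations at some level in $J$ reveals nothing about its composition.

**Example 2** (a density does not ensure almost everywhere differentiability). *For every $n\ge3$ and $\varepsilon>0$, there is a market with a density whose master fund is unique at every level, hence continuous in $\alpha$, but is nondifferentiable on a set of measure greater than $1-\varepsilon$.*

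**Detail.** Take a nowhere dense $A$ with $|A|>1-\varepsilon$. Apply Theorem 3, with $k=1$, to the function $\psi$ from the proof of Theorem 6. Then apply Proposition 2. □

By Theorem 4(a), the example cannot be realized with two instruments. By Theorem 5, the exceptional set cannot have full measure, even within a subinterval.

**Example 3** (markets without a density). *With two instruments, the bound in Theorem 4(a) is attained for every value of $P(Z=0)$ in $(0,1)$. With three, the master fund can be unique and nowhere differentiable throughout any given compact interval of levels.*

**Detail.** For the first assertion, apply Theorem 1 to $\psi$ on a nowhere dense set of the required measure. For the second, apply Theorem 2 to a nowhere differentiable continuous function. □

These examples depend on the freedom to choose the distribution, and they do not meet the nonsingularity assumptions of [1]. We have not classified the free sets for densities in $L^p$ with $1<p<\infty$, or for families of deviation measures other than CVaR.
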